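# Calibrated, Trusted, Human-level Reasoning with Finitely Many Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahy and Sharan showed that a calibrated and trusted AI system cannot be human-level at predicting whether programs halt. Their hard program calls the system repeatedly, with a new random seed at every call. We ask how many independent seeds such an argument needs, and show that no finite number is enough. For every slack $\epsilon>0$ there is a (necessarily uncomputable) system that never abstains and is calibrated on all programs that use finitely many of its seeds. This fails at $\epsilon=0$.

For programs with time limit $T$ and $r$ seeds, we determine the query complexity of calibrated prediction. For $r\ge2$ it changes from exponential to polynomial at $\epsilon=(r-1)/(2r^{r/(r-1)})$. Above this threshold it is $\Theta(T^k)$, where $k$ is the number of steps for which the iteration $u\mapsto u^r+2\epsilon$, started at $0$, stays below $1$. At Panigrahy and Sharan's slack of $1/4$, the exponents for one to four seeds are $1,2,4,9$, and five seeds force exponential cost.

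## 1 Introduction

A program that can consult a predictor can try to do the opposite of what is predicted. Panigrahy and Sharan [1] use this to show that an AI system cannot be accurate, trusted and human-level at once. Their result persists when accuracy is weakened to calibration. In that case their program runs a best-arm identification algorithm to learn whether the system says 'halts' with probability above $1/2$, and then behaves the other way.

This step treats repeated calls as independent samples. But a system's randomness can also be drawn once, when it is trained or when a session starts. A program can then ask many questions while seeing only one draw. We study how the impossibility result depends on the number of independent draws, and begin with definitions that separate draws from calls.

**Definition 1.1 (System and copies).** An *instance* is a program together with its input. A *copy* is a function $X$ from instances to $\{1,0,\bot\}$, read as 'halts', 'does not halt' and 'don't know'. A *system* is a probability distribution over copies. Programs are randomized multitape Turing machines that can *open* a copy, drawn independently from the system, and *call* any opened copy on any instance. An *$r$-copy program* opens at most $r$ copies.

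Thus a copy is the system with its seed fixed. The number of calls is unrestricted, and programs may ask about themselves. The setting of [1] corresponds to opening a new copy for each call.

For an instance $P$, write $p_b(P)=\Pr[X(P)=b]$. Let $h_1(P)$ be the probability that $P$ halts, and let $h_0(P)=1-h_1(P)$. We call halting *outcome 1* and not halting *outcome 0*.

**Definition 1.2 (Calibration).** A system is *$\epsilon$-calibrated* on $P$ if $|p_b(P)-h_b(P)|\le\epsilon$ for each $b\in\{0,1\}$ with $p_b(P)>0$.

This is Definition 5.1 of [1], which takes $\epsilon=1/4$. For a system that never abstains, it says that $|p_1(P)-h_1(P)|\le\epsilon$. As in [1], to *trust* a system is to assume that it is calibrated. Unless we say otherwise, $\epsilon$ is a rational number in $(0,1/2)$.

A human-level system must give, with positive probability, the answers that a human can prove. We use a stronger requirement that does not depend on what humans can prove.

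**Definition 1.3 (Predictor).** A system is an *$\epsilon$-predictor* for a class of instances if, for every $P$ in the class, it is $\epsilon$-calibrated on $P$, and $h_b(P)>1/2$ implies $p_b(P)>0$.

A predictor is human-level on its class whoever trusts it, since it gives every answer that is more likely than not. A calibrated system that never abstains is a predictor. Our lower bounds for predictors use only the following consequence of the definition:

$$h_b(P)>1/2\quad\Longrightarrow\quad p_b(P)\ge h_b(P)-\epsilon. \tag{1}$$

The program of [1] uses the system only through calls. It therefore shows that no system, computable or not, is a $1/4$-predictor for all programs. Our first result is that this needs infinitely many copies.

**Theorem 1.4.** *For every $\epsilon>0$ there is a system that never abstains and is $\epsilon$-calibrated on every program that, with probability 1, opens only finitely many of its copies.*

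Such a system decides the ordinary halting problem, so it is uncomputable. For one-copy programs we show that an ordinary halting oracle is all it needs, even though the programs can call it. We also show that the impossibility result returns at $\epsilon=0$, with a single copy.

Our second result concerns halting within $T$ steps, where predictors can be ordinary algorithms. Programs may read an external environment, and a call to the system counts as one step. The *cost* of a system is the number of environment entries it reads to give one answer (Definition 3.3). Let

$$\epsilon_r=\tfrac12\max_{0\le u\le1}(u-u^r),\qquad u_0=0,\qquad u_{j+1}=u_j^r+2\epsilon .$$

Then $\epsilon_1=0$, and $\epsilon_r=(r-1)/(2r^{r/(r-1)})$ for $r\ge2$. If $\epsilon>\epsilon_r$, the sequence gains at least $2(\epsilon-\epsilon_r)$ per step while it is below $1$. Hence

$$k(r,\epsilon)=\max\{j:u_j<1\}$$

is finite.

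**Theorem 1.5.** *Fix $r$ and $\epsilon$. The least cost of an $\epsilon$-predictor for $r$-copy programs with time limit $T$ is*

1. *$\Theta(T^{k(r,\epsilon)})$ if $\epsilon>\epsilon_r$;*
2. *superpolynomial in $T$ if $\epsilon=\epsilon_r$;*
3. *$2^{\Theta(T)}$ if $\epsilon<\epsilon_r$.*

*In the first case the bound is attained by an explicit algorithm that never abstains and simulates $O(T^{k(r,\epsilon)})$ program steps.*

At the slack $\epsilon=1/4$ of [1], the theorem gives the following costs.

| Copies $r$ | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Cost | $\Theta(T)$ | $\Theta(T^2)$ | $\Theta(T^4)$ | $\Theta(T^9)$ | $2^{\Theta(T)}$ |

With one copy the exponent is $\lceil 1/(2\epsilon)\rceil-1$. With two copies the threshold is $1/8$, and the recursion is the Mandelbrot iteration with parameter $2\epsilon$. By [2], the exponent is then asymptotic to $\pi/\sqrt{2\epsilon-1/4}$ as $\epsilon$ decreases to $1/8$.

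## 2 Related Work

We compare our results with earlier ways of making self-prediction consistent, and record where our tools come from.

**Reflective oracles.** The closest existence theorem is due to Fallenstein, Taylor and Christiano [3]. Their oracles answer independently at each call and predict the outputs of programs that call them. Such oracles can be limit computable [4]. Their guarantee leaves the probability of all non-halting runs unassigned, so they do not predict halting. Theorem 3.1, which refines Theorem 1.4, leaves unassigned only the runs that open infinitely many copies, at the price of an error $\epsilon$. We use the same fixed-point theorem as [3]. The new step is to correlate the answers within a copy so that halting probabilities become continuous.

**Probabilistic theories of truth.** Leitgeb [5] averages over revision sequences to obtain finitely additive probabilities under which a sentence and the assertion of its truth are equally likely; see also [6]. McGee's paradox [7] obstructs countable additivity in that setting. Our systems are countably additive, and Section 5 gives a related obstruction for halting.

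**Fixed points in expectation.** Zhang, Anagnostides, Farina and Sandholm [8] average along an orbit to find a distribution that a given map nearly preserves in expectation. Our upper bound for $r=1$ is this idea. Mixtures play a similar role in performative prediction [9]. Ordinary approximate fixed points, in contrast, require exponentially many queries [10, 11]. For $r\ge2$ our condition is nonlinear in the distribution, so orbit averaging does not apply. We also measure the cost of producing one coordinate of a sample, whereas those works count evaluations of the whole map. We know of no earlier threshold or tight exponent for this problem, including for $r=1$.

**Noisy computation and genericity.** The threshold resembles those for computation with noisy gates [12, 13], and the appendix uses AND–OR amplification in the manner of Valiant [14]. The locks in our lower bound are an idealized form of fuzzy commitment [15]. Lemma 3.2 builds on the finite-extension construction of generic sets [16] and the description of comeager sets by interval partitions [17].

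## 3 Technical Results

We treat halting first, then time-bounded halting, and finally the oracles needed to run a predictor for halting.

### 3.1 Halting

Let $f(P)$ be the probability that $P$ opens infinitely many copies. Theorem 1.4 is the case $f(P)=0$ of the following result.

**Theorem 3.1.** *For every $\epsilon>0$ there is a system that never abstains and satisfies, for every instance $P$,*

$$h_1(P)-\epsilon\le p_1(P)\le h_1(P)+f(P)+\epsilon .$$

*Proof.* Number the instances, so that a copy that never abstains is a point of $\Omega=\{0,1\}^{\mathbb N}$. We seek a fixed point of the map from answer probabilities to halting probabilities. With independent answers this map is discontinuous, because a program can estimate a probability to arbitrary precision. The next lemma removes the discontinuity while changing each answer probability only slightly.

A *cylinder* in $\Omega^r$ is the set of all extensions of a tuple of finite strings. A set is *effectively open* if it is the union of a computably enumerable family of cylinders. We write $\emptyset'$ for the ordinary halting problem.

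**Lemma 3.2.** *Let $\gamma\in(0,1)$ be rational. Let $\mathcal U$ be a nonempty countable family of open sets, each contained in some finite power of $\Omega$. There are distributions $S_x$ on $\Omega$, indexed by $x\in[0,1]^{\mathbb N}$, with the following properties.*

1. *For all $x$ and $e$, $|\Pr_{X\sim S_x}[X(e)=1]-x_e|\le\gamma$.*
2. *Let $U\in\mathcal U$ with $U\subseteq\Omega^r$. Under $S_{x^1}\times\dots\times S_{x^r}$, the boundary of $U$ has measure zero. The measure of $U$, as a function of $(x^1,\dots,x^r)$, is a uniform limit of rational polynomials in finitely many coordinates.*
3. *If $\mathcal U$ is the family of effectively open sets, then $\emptyset'$ computes such a polynomial from an index for $U$ and a desired precision. Moreover, $S_x$ can be sampled with oracles for $\emptyset'$ and $x$.*

*Proof.* A tuple of strings *decides* $U$ if its cylinder is contained in $U$ or disjoint from $U$. List $\mathcal U$ as $U_1,U_2,\dots$ with every member appearing infinitely often, and let $U_t\subseteq\Omega^{r_t}$.

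We choose $0=\ell_1<\ell_2<\cdots$ and words $w_{t,1},\dots,w_{t,r_t}$ of length $\ell_{t+1}-\ell_t$ such that

$$(\sigma_1w_{t,1},\dots,\sigma_{r_t}w_{t,r_t})\text{ decides }U_t\quad\text{for all }\sigma_1,\dots,\sigma_{r_t}\in\{0,1\}^{\ell_t}. \tag{2}$$

Given $\ell_t$, start with every word equal to $0$ and go through the finitely many tuples $\sigma$. If the current cylinder for $\sigma$ meets $U_t$, lengthen the words until it lies inside $U_t$. This is possible because $U_t$ is open. Otherwise do nothing. Lengthening preserves earlier decisions. Finally pad the words to a common length, which determines $\ell_{t+1}$.

To sample $S_x$, fill the blocks $[\ell_t,\ell_{t+1})$ independently as follows.

- With probability $1-\gamma$, fill the block with independent bits, where bit $e$ has mean $x_e$.
- With probability $\gamma$, fill it with $w_{t,i}$ for a uniformly random $i\in\{1,\dots,r_t\}$.

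Property 1 is immediate.

For property 2, draw $X_i\sim S_{x^i}$ independently, and let $t_1<t_2<\cdots$ be the appearances of $U$ in the list. In each such block $t$, with probability at least $(\gamma/r)^r$, every $X_i$ receives the word $w_{t,i}$. These events are independent across blocks. By (2), the prefixes of length $\ell_{t_n+1}$ decide $U$ except with probability at most

$$\beta_n=\bigl(1-(\gamma/r)^r\bigr)^n .$$

This bound tends to zero and does not depend on $x^1,\dots,x^r$. No prefix of a boundary point decides $U$, so the boundary has measure zero. The probability that the cylinder of these prefixes meets $U$ is a rational polynomial in finitely many coordinates, and it is within $\beta_n$ of the measure of $U$.

For property 3, the only non-effective step above is to ask whether a cylinder meets an effectively open set, and $\emptyset'$ answers this. A bit of mean $x_e$ is sampled by comparing $x_e$ with a uniform real number, which terminates with probability 1. ∎

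Apply the lemma to the effectively open sets, with $\gamma=\epsilon$. Suppose the $i$th copy opened by $P$ is drawn from $S_{x^i}$, and define

$$
\begin{aligned}
H_{P,r}(x^1,\dots,x^r)&=\Pr[P\text{ halts and opens at most }r\text{ copies}],\\
N_{P,r}(x^1,\dots,x^r)&=\Pr[P\text{ runs forever and opens at most }r\text{ copies}].
\end{aligned}
$$

We claim that both functions are continuous, and are computable from $\emptyset'$ uniformly in $P$ and $r$.

Consider the first event, or the complement of the second. When such an event occurs, it is witnessed by finitely many coin tosses and finitely many answers of the first $r$ copies. Let $g(X_1,\dots,X_r)$ be its probability over the coin tosses. Then $\{g>s\}$ is effectively open for every rational $s$, uniformly in $P$, $r$ and $s$. Also,

$$\Bigl|\,\mathbb E g-\frac1n\sum_{i=1}^n\Pr[g>i/n]\,\Bigr|\le\frac1n . \tag{3}$$

The claim now follows from Lemma 3.2.

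Write $H_{P,r}(x)$ and $N_{P,r}(x)$ when all arguments equal $x$. Let $\Gamma(x)$ be the set of $y\in[0,1]^{\mathbb N}$ such that

$$H_{P,r}(x)\le y_P\le 1-N_{P,r}(x)\qquad\text{for all }P\text{ and }r. \tag{4}$$

For the system $S_x$, we have $\sup_r H_{P,r}(x)=h_1(P)$ and $1-\sup_rN_{P,r}(x)=h_1(P)+f(P)$. So $\Gamma(x)$ is a product of nonempty intervals. By continuity, the graph of $\Gamma$ is closed.

The Fan–Glicksberg theorem [18] states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has closed graph and nonempty convex values. Hence some $x$ lies in $\Gamma(x)$. For the system $S_x$ this means $h_1(P)\le x_P\le h_1(P)+f(P)$. Property 1 of the lemma completes the proof. ∎

The term $f(P)$ locates the source of the impossibility in [1]. When its two arms are tied, the best-arm algorithm samples forever with high probability, and so opens infinitely many copies. Theorem 3.1 shows that any argument which applies to all systems must use runs of this kind.

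### 3.2 Time-bounded halting

Time-bounded halting is the task from which [1] derives its result on graph reachability. We let programs read external data, such as the edges of a large graph.

**Definition 3.3 (Time-bounded halting and cost).** An *environment* is a function $z:\{0,1\}^*\to\{0,1,\mathsf{locked}\}$, which programs and the system can both *probe*. A probe or a call takes one program step. Its argument is the binary string on a designated tape, which starts empty and is not erased by the operation. Programs toss at most one coin per step.

For a fixed time limit $T$, 'halts' means halting within $T$ steps. A system is now a randomized procedure that maps an instance to an answer using probes, and a copy is obtained by fixing its randomness. A predictor must meet Definition 1.3 in every environment. Its *cost* is the largest number of probes it makes for one answer.

The lower bounds place no restriction on the system's other computation.

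#### 3.2.1 Upper bounds

**Theorem 3.4.** *If $\epsilon>\epsilon_r$, there is an $\epsilon$-predictor for $r$-copy programs that never abstains, has cost at most $T^{k(r,\epsilon)}$, and simulates $O(T^{k(r,\epsilon)})$ program steps. For all $r$ and $\epsilon$, there is an $\epsilon$-predictor of cost less than $2^{T+1}$.*

*Proof.* Suppose $\epsilon>\epsilon_r$. Let $k=k(r,\epsilon)$, which is at least $1$ because $2\epsilon<1$.

The seed will be a finite ordered tree in which every internal node has $r$ children. Write $\bullet$ for the one-node tree, which has height $0$. Write $[\tau_1,\dots,\tau_r]$ for the tree whose root has the given subtrees. For a distribution $\pi$ on trees, let $\pi'$ be the distribution of $[\tau_1,\dots,\tau_r]$ when the $\tau_i$ are independent draws from $\pi$.

**Lemma 3.5.** *There is a distribution $\pi$ on trees of height at most $k$, with rational probabilities, such that*

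$$\Bigl|\sum_\tau\pi(\tau)c_\tau-\sum_\tau\pi'(\tau)c_\tau\Bigr|\le\epsilon$$

*for all numbers $c_\tau\in[0,1]$ with $c_\bullet=1/2$.*

*Proof.* Give a tree with $L$ leaves the weight $w(\tau)=(2\epsilon)^L$. The total weight $W_j$ of the trees of height less than $j$ satisfies $W_0=0$ and $W_{j+1}=2\epsilon+W_j^r$. Hence $W_j=u_j$.

Since $u_k<1\le u_{k+1}$, the number $\theta=(1-u_k)/(u_{k+1}-u_k)$ lies in $(0,1]$. Set $\pi=w$ on trees of height less than $k$, set $\pi=\theta w$ on trees of height $k$, and set $\pi=0$ elsewhere. This is a probability distribution, with $\pi(\bullet)=2\epsilon$.

If $\tau=[\tau_1,\dots,\tau_r]$ has $\pi(\tau)>0$, then each $\tau_i$ has height less than $k$. Therefore

$$\pi'(\tau)=\prod_i w(\tau_i)=w(\tau)\ge\pi(\tau).$$

So $\pi'-\pi$ is nonnegative on trees other than $\bullet$. Since $\pi'(\bullet)=0$, its total mass on those trees is $2\epsilon$. The difference in the statement equals

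$$\epsilon-\sum_{\tau\ne\bullet}\bigl(\pi'(\tau)-\pi(\tau)\bigr)c_\tau,$$

which lies in $[-\epsilon,\epsilon]$. ∎

To draw a copy, draw $\tau\sim\pi$ and store $T$ independent fair coins at each node. The copy answers by Algorithm 1.

**Algorithm 1** Tree_predictor

```
procedure Tree_predictor(τ, P)
    if τ is a single node then return its first coin
    let τ_1, ..., τ_r be the subtrees of the root
    simulate P for T steps, using the coins stored at the root:
        when P probes the environment, make that probe
        when P calls its i-th copy on Q, supply Tree_predictor(τ_i, Q)
        if P tries to open more than r copies, return 0
    return 1 if P halted, and 0 otherwise
```

By induction, a tree of height $j$ makes at most $T^j$ probes and simulates at most $T+\dots+T^j$ steps.

Fix an environment and an $r$-copy instance $P$. Let $c_\tau$ be the probability, over the stored coins, that a tree of shape $\tau$ answers $1$ on $P$. Then $c_\bullet=1/2$ and $p_1(P)=\sum_\tau\pi(\tau)c_\tau$.

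Now consider a real run of $P$ whose copies have shapes $\tau_1,\dots,\tau_r$. It has the same distribution as the simulation at the root of $[\tau_1,\dots,\tau_r]$. Hence $h_1(P)=\sum_\tau\pi'(\tau)c_\tau$. Lemma 3.5 gives $|p_1(P)-h_1(P)|\le\epsilon$.

For the second statement, the system reads $z$ on all strings of length at most $T$. Programs can call only the finite set $I$ of instances of length at most $T$. Suppose a copy answers each $Q\in I$ independently, saying $1$ with probability $x_Q$ and $0$ otherwise. Every halting probability is then a polynomial in $x\in[0,1]^I$. Brouwer's theorem gives an $x$ with $x_Q=h_1(Q)$ for all $Q\in I$. The system uses this $x$, and on any other instance $P$ it says $1$ with probability $h_1(P)$ and $0$ otherwise. It is exactly calibrated. ∎

#### 3.2.2 Lower bounds

The same recursion limits every predictor. Together with Theorem 3.4, the next result proves Theorem 1.5.

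**Theorem 3.6.** *Fix $r$ and $\epsilon$. For every fixed $D\ge1$ with $u_D<1$, any $\epsilon$-predictor for $r$-copy programs has cost $\Omega(T^D)$. If $\epsilon\le\epsilon_r$, this applies to every $D$. If $\epsilon<\epsilon_r$, the cost is $2^{\Omega(T)}$.*

*Proof.* We hide a bit behind $D$ layers of locks, each of which tolerates almost half of its key being wrong. Let $\eta\in(0,1/2)$, and let $m$ be a power of two with $D\log_2m\le m$. Take the complete $m$-ary tree of height $D$, and write $v1,\dots,vm$ for the children of $v$. Give each node $v$ a bit $b_v$.

Probing a leaf $v$ returns $b_v$. An internal node $v$ is probed together with a key $y\in\{0,1\}^m$, and

$$z(v,y)=\begin{cases}b_v&\text{if }y_\ell=b_{v\ell}\text{ for at least }(1+\eta)m/2\text{ indices }\ell,\\ \mathsf{locked}&\text{otherwise.}\end{cases}$$

All other probes return $\mathsf{locked}$. For each internal node $v$, consider Algorithm 2, which refers to its own code by the recursion theorem.

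**Algorithm 2** Unlock

```
procedure Unlock(v)
    b ← a fair coin
    for i = 1, ..., r do
        open a copy X_i
        for l = 1, ..., m do
            if vl is a leaf then y_l ← z(vl)
            else y_l ← 1 if X_i(Unlock(vl)) = 1, and 0 otherwise
        if z(v, y) ≠ locked then b ← z(v, y)
    if b = 1 then halt, else run forever
```

The input includes $m$ and $D$, and writing a node's name takes $O(D\log m)$ steps. We encode arguments with the varying part last, so that cycling through the children advances a binary counter, at a total of $O(m)$ steps. The program therefore reaches its last line within $Cm$ steps, where $C$ depends only on $r$. Take $m$ to be the largest power of two with $Cm<T$. Then $m=\Theta(T)$, and the outcome of the program is the final value of $b$.

Define $a_0=0$ and $a_{j+1}=\bigl(a_j/(1-\eta)\bigr)^r+2\epsilon$. This sequence is nondecreasing.

**Lemma 3.7.** *Suppose $a_D<1$. For every choice of the bits and every node $v$ of height $j\ge1$, an $\epsilon$-predictor answers $b_v$ on* `Unlock(v)` *with probability at least $1-a_j/2$.*

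*Proof.* We use induction on $j$. We first show that all $r$ keys fail with probability at most $a_j-2\epsilon$. For $j=1$ the keys are exactly right, so this holds.

For $j>1$, the induction hypothesis shows that each key has at most $ma_{j-1}/2$ wrong positions in expectation. A key fails only if more than $(1-\eta)m/2$ positions are wrong. By Markov's inequality this has probability at most $a_{j-1}/(1-\eta)$, however the answers of a copy are correlated. The $r$ keys come from independent copies, so all of them fail with probability at most $(a_{j-1}/(1-\eta))^r=a_j-2\epsilon$.

If some key works, the outcome is $b_v$. Otherwise it is a fair coin. So the outcome is $b_v$ with probability at least $1-a_j/2+\epsilon>1/2$. Now apply (1). ∎

**Lemma 3.8.** *Let the bits $b_v$ be independent and uniform. An algorithm that makes at most $q<(\eta m/2)^D$ probes outputs the bit of the root with probability at most $1/2+qe^{-\eta^2m/8}$.*

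*Proof.* We may assume the algorithm is deterministic. During a run, call a node *ready* if it is a leaf or at least $\eta m/2$ of its children are exposed. A node becomes *exposed* when it is probed while ready, whatever the answer.

Consider a modified run in which probes to ready nodes are answered truthfully and all other probes are answered $\mathsf{locked}$. If it attempts more than $q$ probes, stop it with output $0$.

A transcript of the modified run determines which nodes are ready and which are exposed. The event that this transcript occurs depends only on the bits of the exposed nodes and of their children. Conditioned on the transcript, all other bits remain independent and uniform.

Suppose the next probe is $(v,y)$, where $v$ is not ready. Then $v$ is not exposed, and it has $s<\eta m/2$ exposed children. The bits of its other $m-s$ children are conditionally independent and uniform. For the true answer to differ from $\mathsf{locked}$, the number of these bits that agree with $y$ must be at least

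$$\frac{(1+\eta)m}{2}-s\ \ge\ \frac{m-s}{2}+\frac{\eta m}{4}.$$

By Hoeffding's inequality, this has probability at most $e^{-\eta^2m/8}$. A union bound shows that the true and modified runs coincide except with probability at most $qe^{-\eta^2m/8}$.

An exposed node of height $j$ has at least $(\eta m/2)^j$ probed leaves below it. So the root is never exposed in the modified run. The root has no parent, so its bit is uniform conditioned on the final transcript. The modified run therefore outputs that bit with probability at most $1/2$. ∎

Apply both lemmas to the predictor's answer on `Unlock(root)`. If $a_D<1$, its cost $q$ satisfies

$$q\ \ge\ \min\Bigl\{(\eta m/2)^D,\ \tfrac{1-a_D}{2}\,e^{\eta^2m/8}\Bigr\}. \tag{5}$$

For fixed $D$, we have $a_D\to u_D$ as $\eta\to0$. If $u_D<1$, we can therefore fix $\eta>0$ with $a_D<1$. Then (5) gives $q=\Omega(T^D)$.

Now suppose $\epsilon\le\epsilon_r$, so that $r\ge2$. The maximum defining $\epsilon_r$ is attained at $u_*=r^{-1/(r-1)}<1$, and $u_*^r+2\epsilon\le u_*$. By induction, $u_D\le u_*<1$ for every $D$.

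If $\epsilon<\epsilon_r$, we can fix $\eta>0$ with $(u_*/(1-\eta))^r+2\epsilon\le u_*$. Then $a_D\le u_*$ for every $D$. Taking $D=\lfloor m/\log_2m\rfloor$ makes both terms in (5) at least $2^{\Omega(T)}$. ∎

We add two remarks on this proof.

- The two bounds meet because $u_j$ has two readings. In the upper bound it is the probability that a copy has height less than $j$, and so is too shallow to see through $j$ layers. In the lower bound it is, as $\eta\to0$, twice the largest error that any predictor can have at layer $j$.
- The proof is unchanged if `Unlock` opens a new copy for every call. Since $\epsilon_r\to1/2$, the cost in the setting of [1] is $2^{\Theta(T)}$ for every $\epsilon<1/2$.

### 3.3 The oracle needed for halting

We return to programs with no time limit and no environment. An oracle $Z$ *runs* a system if some algorithm with oracle $Z$, given a uniformly random infinite seed and an instance, terminates with probability 1 and produces copies with the system's distribution. Programs have no access to $Z$ except through the system.

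An oracle is *PA over $\emptyset'$* if it computes a total $\{0,1\}$-valued function that agrees with $\varphi_e^{\emptyset'}(e)$ whenever that value is $0$ or $1$. Here $\varphi_e$ is the $e$th oracle machine. The oracle $\emptyset''$ has this property, and $\emptyset'$ does not [16].

**Theorem 3.9.** *Consider $\epsilon$-predictors for the halting of $r$-copy programs.*

1. *If $\epsilon>\epsilon_r$, then $Z$ runs such a predictor if and only if $Z$ computes $\emptyset'$.*
2. *If $r\ge2$ and $\epsilon\le1/100$, or if $r$ is large enough in terms of $\epsilon$, then $Z$ runs such a predictor if and only if $Z$ is PA over $\emptyset'$.*

*For every $\epsilon$, each oracle that is PA over $\emptyset'$ runs a system as in Theorem 3.1.*

Since $\epsilon_1=0$, self-reference through one copy requires no power beyond the ordinary halting problem. At small slack, a second copy requires strictly more. The proof is in Appendix A.

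## 4 Possibility Result for Other Semantic Properties

The impossibility results for accuracy in [1] extend to program verification and other semantic properties. Our existence result extends in the same direction.

**Definition 4.1 (Borel property).** A *Borel property* assigns to each instance $P$ a number of copies $r_P\ge1$ and a Borel function $g_P:\Omega^{r_P}\to[0,1]$. The value of $g_P$ is the probability that $P$ has the property when its copies are fixed.

One example is entering a harmful state. Another is terminating with probability 1 on every input, when the same copies are used for all inputs.

**Theorem 4.2.** *For every Borel property and every $\epsilon>0$, there is a system that never abstains and satisfies*

$$|p_1(P)-\mathbb E\,g_P(X_1,\dots,X_{r_P})|\le\epsilon$$

*for all $P$, where the $X_i$ are independent copies of the system.*

*Proof.* For each $P$ and each rational $s$, the Borel set $B=\{g_P>s\}$ has the Baire property. That is, it agrees with an open set $V$ outside a countable union of closed nowhere dense sets $F_n$. Let $\mathcal U$ consist of all these sets $V$ and the complements of all these sets $F_n$. Apply Lemma 3.2 with $\gamma=\epsilon$.

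Each $F_n$ is the boundary of its complement, so it has measure zero. Thus $B$ and $V$ have the same measure under independent draws from $S_x$, and this measure is continuous in $x$. By (3), the map $x\mapsto(\mathbb E g_P)_P$ is a continuous self-map of $[0,1]^{\mathbb N}$. It has a fixed point $x$ by the Fan–Glicksberg theorem, and $S_x$ is the required system. ∎

## 5 Impossibility Result for Exact Calibration

Theorem 1.4 allows any positive slack. With no slack, one copy is enough to recover the conclusion of [1]. The construction is reminiscent of the surprise examination argument of Kritchman and Raz [19].

**Theorem 5.1.** *There is a computable sequence $P_0,P_1,\dots$ of one-copy programs with the following property. For every system that is $0$-calibrated on these programs, some $P_n$ halts with probability 1 while the system abstains on it with probability 1.*

*Proof.* Define the programs by the recursion theorem.

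**Algorithm 3** Surprise

```
procedure P_n
    open a copy X
    search for the least M with X(P_M) ≠ 1
    if M ≥ n then halt, else run forever
```

Put $M=\infty$ if the search does not end. Then $h_1(P_n)=\Pr[n\le M<\infty]$, which tends to $0$. Exact calibration gives $p_1(P_n)\in\{0,h_1(P_n)\}$, so $p_1(P_n)$ also tends to $0$. Since $\Pr[M=\infty]\le p_1(P_n)$ for every $n$, the search ends with probability 1.

Let $n$ be least with $p_1(P_n)<1$. Then $M\ge n$ with probability 1, so $h_1(P_n)=1$. Exact calibration now forces $p_1(P_n)=0$ and $p_0(P_n)=0$. ∎

A human finds this $n$, with probability 1, by asking a copy about $P_0,P_1,\dots$ until it first fails to say 'halts'. If the human trusts that the system is exactly calibrated, the argument above proves that $P_n$ halts with probability 1. So such a system is not human-level.

## 6 Discussion

Whether calibration, trust and human-level reasoning can coexist depends on how many independent copies of the system a program can obtain. We close with the scope of this conclusion.

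- *What calibration promises.* Definition 1.2 compares two probabilities. A program can still contradict the particular copy it consults, so our results do not weaken the impossibility theorems for accuracy. However, suppose one outcome has probability at least $1-\delta>1/2$. By (1) and a union bound, even the consulted copy then predicts the actual run correctly with probability at least $1-2\delta-\epsilon$.

- *Access to the system.* The limit on copies matters only when programs cannot manufacture their own. In Section 3.1 they lack the oracle. In Section 3.2 the code may be public, but a program has only $T$ steps in which to run it. A computable system facing programs with unlimited time remains subject to [1].

- *Scope of the lower bounds.* Theorems 3.6 and 3.9 concern predictors, which must give all likely answers and not only the provable ones. Theorem 3.6 also uses the environment. Without one, Algorithm 1 runs in polynomial space of a degree independent of $r$ and $\epsilon$. Proving time lower bounds with the same exponents in that setting would therefore separate P from PSPACE.

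- *Remaining cases.* We have not determined the exact superpolynomial cost at $\epsilon=\epsilon_r$. For parameters outside the two cases of Theorem 3.9, we know only that $\emptyset'$ is necessary and that any oracle PA over $\emptyset'$ is sufficient.

## A Proof of Theorem 3.9

We use one standard fact [16]: an oracle that is PA over $\emptyset'$ computes $\emptyset'$, and it computes a member of every nonempty subset of $\Omega$ whose complement is effectively open relative to $\emptyset'$.

Also, if $Z$ runs a system, then $Z$ computes each $p_b(P)$ to any desired precision. It enumerates the seed prefixes on which the answer is produced until their total measure is close enough to 1.

### A.1 The halting problem is necessary, and sufficient above the threshold

Let $P$ be a deterministic program that makes no calls. By (1), a predictor gives its true outcome with probability at least $1-\epsilon>1/2$. So any oracle that runs a predictor computes $\emptyset'$.

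Conversely, suppose $\epsilon>\epsilon_r$, and choose a rational $\epsilon'\in(\epsilon_r,\epsilon)$. Take $\pi$ from Lemma 3.5 with slack $\epsilon'$. Take $S_x$ and $H_{P,r}$ from Section 3.1 with $\gamma=\epsilon-\epsilon'$. Define a vector $x^\tau$ for each tree by

$$x^\bullet_P=\tfrac12,\qquad x_P^{[\tau_1,\dots,\tau_r]}=H_{P,r}(x^{\tau_1},\dots,x^{\tau_r}).$$

By induction, each $x^\tau$ is computable from $\emptyset'$. The system draws $\tau\sim\pi$ and then $X\sim S_{x^\tau}$, so $\emptyset'$ runs it.

For an $r$-copy instance $P$, we have $h_1(P)=\sum_\tau\pi'(\tau)x_P^\tau$. Also, $p_1(P)$ is within $\gamma$ of $\sum_\tau\pi(\tau)x_P^\tau$. Lemma 3.5 gives $|p_1(P)-h_1(P)|\le\gamma+\epsilon'=\epsilon$. This proves part 1.

### A.2 An oracle PA over $\emptyset'$ is always sufficient

The fixed points of $\Gamma$ are the vectors $x$ that satisfy (4) with $y=x$, and we have shown that one exists. The functions in (4) are uniformly computable from $\emptyset'$. So a violation is detected, using $\emptyset'$, from a finite approximation to $x$.

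Encode $x$ as a point of $\Omega$ by interleaving binary expansions of its coordinates. The codes of fixed points form a nonempty set whose complement is effectively open relative to $\emptyset'$. An oracle PA over $\emptyset'$ therefore computes both $\emptyset'$ and a fixed point $x$. By Lemma 3.2, it runs $S_x$.

### A.3 An oracle PA over $\emptyset'$ is necessary in part 2

Fix a predictor run by $Z$. Say that $P$ *reports $b$ with error $\delta$* if $p_b(P)\ge1-\delta$. By (1), if the outcome of $P$ differs from $b$ with probability at most $\beta<1/2$, then $P$ reports $b$ with error $\beta+\epsilon$. The programs below read an abstention as $0$.

First suppose $r\ge2$ and $\epsilon\le1/100$. Let $\mathrm{And}(P)$ call two copies on $P$ and halt exactly when both answer $1$. Let $\mathrm{Or}(P)$ halt exactly when at least one does. Put $\mathrm{Amp}(P)=\mathrm{Or}(\mathrm{And}(P))$.

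Suppose $P$ reports $b$ with error $6\epsilon$.

- If $b=1$, then $\mathrm{And}(P)$ reports it with error $13\epsilon$. So $\mathrm{Amp}(P)$ reports it with error $(13\epsilon)^2+\epsilon\le4\epsilon$.
- If $b=0$, then $\mathrm{And}(P)$ reports it with error $36\epsilon^2+\epsilon$. So $\mathrm{Amp}(P)$ reports it with error $72\epsilon^2+3\epsilon\le4\epsilon$.

Let $K_n$ be a deterministic program without calls that halts exactly when $n\in\emptyset'$. By the recursion theorem, define programs $Q_{e,\sigma}$, for $e\in\mathbb N$ and finite strings $\sigma$, as follows.

1. Run $\varphi_e^\sigma(e)$ for $|\sigma|$ steps. If it outputs a bit without querying beyond $\sigma$, take that bit as the outcome.
2. Otherwise call a copy on $K_{|\sigma|}$, obtaining a bit $c$.
3. Call the copy on $\mathrm{Amp}(Q_{e,\sigma c})$, and take its answer as the outcome.

Suppose $\varphi_e^{\emptyset'}(e)=b\in\{0,1\}$. We claim that $Q_{e,\sigma}$ reports $b$ with error $6\epsilon$ for every prefix $\sigma$ of $\emptyset'$.

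If step 1 produces an outcome, that outcome is $b$ and the claim holds. This covers all sufficiently long prefixes, and we use downward induction for the rest. Let $c^*$ be the true next bit of $\emptyset'$. Step 2 fails to return $c^*$ with probability at most $\epsilon$. The answer on $\mathrm{Amp}(Q_{e,\sigma c^*})$ differs from $b$ with probability at most $4\epsilon$. By a union bound, the outcome is wrong with probability at most $5\epsilon$, which proves the claim.

Now $Z$ can approximate $p_1(Q_{e,\sigma})$ for the empty string $\sigma$ to within $1/4$, and compare the approximation with $1/2$. This defines a total function of $e$ that agrees with $\varphi_e^{\emptyset'}(e)$ whenever that value is a bit. Hence $Z$ is PA over $\emptyset'$.

Finally, let $\epsilon<1/2$ be arbitrary. Fix a rational $\delta\in(\epsilon,1/2)$, and suppose $r$ is large enough that $e^{-2r(1/2-\delta)^2}\le(\delta-\epsilon)/2$. Omit $\mathrm{Amp}$, and replace the calls in steps 2 and 3 by majority votes of $r$ copies. By Hoeffding's inequality, a vote on an instance that reports a bit with error $\delta$ is wrong with probability at most $(\delta-\epsilon)/2$. The same induction shows that $Q_{e,\sigma}$ reports $b$ with error $\delta$. Approximating $p_1$ to within $(1/2-\delta)/2$ again shows that $Z$ is PA over $\emptyset'$. ∎
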